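# A short convergence proof of a matrix splitting algorithm for weakly nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Luo, Wang and Liu that the accelerated modulus-based matrix splitting algorithm converges for weakly nonlinear complementarity problems (WNCP) under their $P$-matrix and Lipschitz assumptions and their norm condition $\rho(\Omega)<1$. The number $\rho(\Omega)$ is a contraction constant on the space of convergent sequences. One application of Banach's theorem therefore shows that the iterates exist, that they converge, and that the WNCP is solvable. Like the original proof, ours uses norms in which the componentwise absolute value is nonexpansive, and we show that the theorem fails for every other vector norm.

**MSC:** 90C33; 65F10; 47H10

**Keywords:** weakly nonlinear complementarity problems; modulus-based; matrix splitting algorithm; contraction principle

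## 1 Introduction

Given a matrix $A\in\mathbb R^{n\times n}$ and a Lipschitz continuous map $\Psi:\mathbb R^n\to\mathbb R^n$, the weakly nonlinear complementarity problem (WNCP) asks for $z\in\mathbb R^n$ with

$$z\ge 0,\qquad Az+\Psi(z)\ge 0,\qquad z^T\big(Az+\Psi(z)\big)=0. \tag{1}$$

A constant $\Psi$ gives the linear complementarity problem. For that problem, Van Bokhoven [1] introduced the modulus iteration, Bai [2] combined it with a matrix splitting, and Zheng and Yin [3] accelerated it with a second splitting. Nonlinear versions were studied by Xia and Li [4], Huang and Ma [5], and Li and Yin [6]. Luo, Wang and Liu [7] applied the accelerated method to (1). Their main result [7, Theorem 6] gives convergence when a certain sum of norms $\rho(\Omega)$ is less than one, and [7, Theorem 7] specializes it to $\Omega=\omega I$.

The proof in [7] follows the usual pattern for these methods; compare [8, Theorem 4.1]. It takes a solution of (1), converts it into a fixed point by an equivalence theorem, subtracts the fixed point equation from the iteration, and solves an implicit inequality for the error. The existence of the solution and of the implicitly defined iterates is assumed there.

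We treat the whole sequence of iterates as a single unknown and solve for it *among convergent sequences*. No solution has to be supplied or converted, there is no error recursion, and both existence statements come with the convergence.

The device is borrowed from stable manifold theory, where orbits are found by solving an equation in a sequence space; see Irwin [9] and Abbondandolo and Majer [10]. We know of no earlier use of it for modulus-based methods. Our grouping of terms and the bounds on them correspond to [7, (6)–(9)], and the substitution $\gamma z=|x|+x$ comes from [1, 2]. Obtaining a solution as the limit of the iterates is also classical; Ahn [11] does so for projected methods by comparing successive iterates.

Section 2 fixes the notation and Section 3 recalls the algorithm. Section 4 proves the main theorem and then derives [7, Theorem 7], apart from one boundary case. Section 5 shows that this boundary case is false and that our convention on norms cannot be relaxed.

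## 2 Preliminaries

Absolute values and inequalities of vectors are taken componentwise. Except in Proposition 8, we work with any vector norm and matrix norm such that

$$\|Bx\|\le\|B\|\,\|x\|,\qquad \big\||x|-|y|\big\|\le\|x-y\| \tag{2}$$

for all $B,x,y$. Examples are the $p$-norms, $1\le p\le\infty$, with or without positive weights, and their induced matrix norms. The paper [7] speaks of arbitrary norms, but uses both inequalities in (2) when it estimates its equation (7).

**Definition 1** *A matrix $M$ is a $P$-matrix if each $x\ne0$ has an index $i$ with $x_i(Mx)_i>0$.*

**Definition 2** *A map $\Psi$ has Lipschitz constant $L$ if $\|\Psi(x)-\Psi(y)\|\le L\|x-y\|$ for all $x,y$.*

**Lemma 3** *If $M$ is a $P$-matrix and $\Omega$ is nonnegative and diagonal, then $M+\Omega$ is invertible.*

*Proof* If $(M+\Omega)x=0$, then $x_i(Mx)_i=-\Omega_{ii}x_i^2\le0$ for all $i$, so $x=0$. □

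We use two textbook facts. The convergent sequences in $\mathbb R^n$ with a prescribed first term form a complete metric space under the distance $\sup_k\|x^k-y^k\|$. By Banach's theorem, a map of a nonempty complete metric space into itself with Lipschitz constant less than one has a fixed point.

## 3 Algorithm

Fix two splittings $A=M_1-N_1=M_2-N_2$, a positive diagonal matrix $\Omega$ and a number $\gamma>0$.

**Algorithm 4** [7, Algorithm 5] Start from $x^0\in\mathbb R^n$. For $k=0,1,2,\dots$, carry out the following steps.

Step 1. Put $z^k=(|x^k|+x^k)/\gamma$.

Step 2. Find $x^{k+1}$ from

$$(M_1+\Omega)x^{k+1}=N_1x^k+(\Omega-M_2)|x^k|+N_2|x^{k+1}|-\gamma\Psi(z^k). \tag{3}$$

## 4 Convergence theorems

The following is [7, Theorem 6]. The further assumption made there, that $A$ is a $P$-matrix, is not needed.

**Theorem 5** *Let the norms satisfy* (2), *let $M_1$ be a $P$-matrix, and let $\Psi$ have Lipschitz constant $L$. Put $R=(M_1+\Omega)^{-1}$ and*

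$$f=\|R(\Omega-M_1)\|,\qquad q=\|RN_1\|+L\|R\|,\qquad g=\|RN_2\|.$$

*If $\rho(\Omega):=f+2q+2g<1$, then for every $x^0\in\mathbb R^n$ Algorithm 4 generates exactly one sequence, and $z^k$ converges to a solution of* (1).

*Proof* Since $M_2=M_1-N_1+N_2$, equation (3) reads

$$x^{k+1}=R(\Omega-M_1)|x^k|+\gamma R\big(N_1z^k-\Psi(z^k)\big)+RN_2\big(|x^{k+1}|-|x^k|\big). \tag{4}$$

If $x^k$ and $x^{k+1}$ each move by at most $\delta$, then by (2) the vector $|x^k|$ moves by at most $\delta$, and the vectors $\gamma z^k$ and $|x^{k+1}|-|x^k|$ by at most $2\delta$. So the three terms on the right of (4) move by at most $f\delta$, $2q\delta$ and $2g\delta$, and their sum by at most $\rho(\Omega)\delta$.

Given any convergent sequence starting at $x^0$, keep $x^0$ and replace all the terms $x^{k+1}$ simultaneously by the right sides of (4). The new sequence converges, by continuity. By the estimate above, this operation is a contraction of the space of convergent sequences starting at $x^0$. Its fixed point is a convergent sequence satisfying (4). The algorithm can generate no other sequence: for given $x^k$, two solutions $y,y'$ of (4) satisfy $\|y-y'\|\le g\|y-y'\|$, and $g<1$.

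Let $x=\lim x^k$ and $z=\lim z^k$. In the limit, Steps 1 and 2 become

$$\gamma z=|x|+x,\qquad \gamma\big(Az+\Psi(z)\big)=\Omega(|x|-x). \tag{5}$$

Both vectors are nonnegative, and they are orthogonal because $(|x_i|+x_i)(|x_i|-x_i)=0$. Hence $z$ solves (1). □

This completes the proof of the main theorem. The same estimate gives uniqueness, which is asserted in [7, Theorem 7].

**Corollary 6** *Under the assumptions of Theorem 5, problem* (1) *has exactly one solution.*

*Proof* Let $z$ solve (1), and put $w=Az+\Psi(z)$ and $x=\frac\gamma2(z-\Omega^{-1}w)$. Complementarity gives $|x|=\frac\gamma2(z+\Omega^{-1}w)$. Thus (5) holds, and the constant sequence $x^k=x$ satisfies (4). The distance $\delta$ between two such vectors $x$ obeys $\delta\le\rho(\Omega)\delta$. So they coincide, and so do the corresponding solutions $z$. □

**Theorem 7** *Let $M_1$ be a symmetric $P$-matrix with smallest eigenvalue $a$ and largest eigenvalue $b$, and let $\Psi$ have Lipschitz constant $L<a$ in the Euclidean norm. Put $\tau=\|M_1^{-1}N_1\|_2+\|M_1^{-1}N_2\|_2$, and let $\Omega=\omega I$ with $\omega\ge\sqrt{ab}$. If*

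$$\frac{\tau b}{\omega+b}<\frac{a-L}{\omega+a}, \tag{6}$$

*then for every $x^0$ the sequence $z^k$ converges to the unique solution of* (1). *Condition* (6) *holds in each of the following cases:*

(i) $\tau b<a-L$;

(ii) $\tau b>a-L$ *and* $\displaystyle\omega<\frac{(1-\tau)ab-Lb}{\tau b+L-a}$;

(iii) $\tau b=a-L$ *and* $a<b$.

*Proof* Diagonalizing $M_1$ orthogonally gives

$$\|R\|_2=\frac1{\omega+a},\qquad \|RM_1\|_2=\frac b{\omega+b},\qquad f=\max\Big\{\frac{\omega-a}{\omega+a},\frac{b-\omega}{b+\omega}\Big\}=\frac{\omega-a}{\omega+a},$$

where the last equality uses $\omega^2\ge ab$. Since $RN_j=(RM_1)(M_1^{-1}N_j)$, condition (6) yields

$$\rho(\Omega)\le\frac{\omega-a+2L}{\omega+a}+\frac{2\tau b}{\omega+b}=1-2\Big(\frac{a-L}{\omega+a}-\frac{\tau b}{\omega+b}\Big)<1.$$

So Theorem 5 and Corollary 6 apply. In cases (i) and (iii), (6) follows by comparing numerators and denominators. In case (ii), the bound on $\omega$ is (6) solved for $\omega$. □

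## 5 Results and discussion

Our statements carry two restrictions that are not written in [7]: the convention (2), and the condition $a<b$ in Theorem 7(iii). Neither can be dropped. The counterexamples below play no part in the proofs above.

The first inequality in (2) ties the matrix norm to the vector norm. Without such a tie, rescaling the matrix norm would make $\rho(\Omega)<1$ for all data. The second inequality describes exactly the vector norms for which the main theorem is true.

**Proposition 8** *Take any vector norm that violates the second inequality in* (2), *with its induced matrix norm. Then there are data, with $A=M_1$ a $P$-matrix, $\Psi$ affine and $\rho(\Omega)<1$, for which $z^k$ fails to converge for some $x^0$.*

*Proof* Let $\sigma$ be the largest norm of a sign matrix $\operatorname{diag}(\pm1)$, attained at $S$. For any $x,y$ we have $|x|-|y|=D(x-y)$, where $D$ is diagonal with entries in $[-1,1]$ and hence is a convex combination of sign matrices. Therefore $\sigma>1$.

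Choose $u$ with $\|u\|=1$ and $\|Su\|=\sigma$, and $v$ of dual norm one with $v^TSu=\sigma$. Then $\|uv^T\|=1$, and $|v|^T|u|\le\sigma$ by the maximality of $\sigma$. Since $Su\ne-u$, there is a vector $h$ with $h^T(S+I)u=1$. For $0<\varepsilon<1$ put

$$C=-\frac{1-\varepsilon}{\sigma}\,uv^T,\qquad R=\frac{I+C}2.$$

Then $\|C\|\le1/\sigma$, so $\|R\|\le1$ and $\|R^{-1}\|\le2\sigma/(\sigma-1)$. Take

$$A=M_1=M_2=R^{-1}-I,\qquad N_1=N_2=0,\qquad \Omega=I,\qquad \gamma=1.$$

These choices give $R=(M_1+\Omega)^{-1}$ and $R(I-A)=(I-A)R=C$.

To see that $A$ is a $P$-matrix, suppose that $y_i(Ay)_i\le0$ for all $i$, and put $p=y+Ay$. Then $|p|\le|y-Ay|=|Cp|$, so

$$|v^Tp|\le|v|^T|Cp|\le(1-\varepsilon)|v^Tp|.$$

Hence $v^Tp=0$, which gives in turn $Cp=0$, $p=0$ and $y=Rp=0$.

Now put $\bar x=S|u|$ and $\bar z=|\bar x|+\bar x$, so that $|\bar x\pm u|=|\bar x|\pm Su$. Define

$$\Psi(z)=R^{-1}\big(C|\bar x|-\bar x+\varepsilon uh^T(z-\bar z)\big).$$

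Its Lipschitz constant is $O(\varepsilon)$, so $\rho(\Omega)\le1/\sigma+O(\varepsilon)<1$ for small $\varepsilon$. Equation (4) becomes

$$x^{k+1}=\bar x+C(|x^k|-|\bar x|)-\varepsilon uh^T(z^k-\bar z).$$

As $CSu=-(1-\varepsilon)u$, this sends $\bar x\pm u$ to $\bar x\mp u$. Starting from $x^0=\bar x+u$, the iterates $z^k$ alternate between the distinct points $\bar z\pm(S+I)u$. □

The three cases of Theorem 7 contain the corresponding cases of [7, Theorem 7], except that [7] allows $a=b$ in (iii). The conclusion can fail in that case.

**Example 9** Let $n=1$, $A=M_2=3$, $M_1=2$, $N_1=-1$, $N_2=0$, $\omega=2$, $\gamma=1$ and $\Psi(z)=z-2$. Then $a=b=2$, $L=1$, $\tau=\frac12=(a-L)/b$ and $\omega=\sqrt{ab}$. Equation (3) is $4x^{k+1}=2-2z^k$. From $x^0=0$ the iterates $z^k$ are $0,1,0,1,\dots$, whereas the solution of (1) is $\frac12$.

## 6 Conclusions

For norms satisfying (2), the condition $\rho(\Omega)<1$ of Luo, Wang and Liu makes the iteration formula a contraction on convergent sequences. This one observation proves their main theorem, together with the existence of the iterates and of the solution. Their three parameter ranges for symmetric $M_1$, with one false boundary case removed, all satisfy the single inequality (6).
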